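\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fF}{\mathfrak F}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Galerkin value functions for the Euler equations]
{Convergence of Galerkin value functions for the controlled
three-dimensional Euler equations with smooth periodic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

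\begin{abstract}
Optimal control problems are considered for the incompressible Euler
equations on the three-dimensional torus, with a smooth initial velocity
and an arbitrary finite horizon. The control is a force acting on the
whole torus. It is either confined to a ball of $L^2$ and penalized
through its norm, or unconstrained and penalized quadratically. The state
cost is a weakly continuous function of the velocity and of its norm,
which includes quadratic tracking. We prove that the value functions of
the Fourier--Galerkin approximations converge to the infimum of the cost
over smooth flows. No global regularity and no decay of the residual
energy are assumed. The limit is also the value of a relaxed problem in
which the residual energy is one additional scalar state. The main step
shows that every smooth relaxed trajectory starting without residual
energy is a weak limit of smooth flows whose forces exceed the relaxed
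control, in $L^2$-norm, by an amount that tends to zero uniformly in time.

\bigskip
\noindent{\bf Keywords.} Optimal control; Galerkin approximations; Euler
equations; Value functions; Residual energy; Relaxation
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Galerkin approximation replaces the optimal control of a partial
differential equation by that of finitely many ordinary differential
equations. The first question about this replacement is whether the
optimal costs converge. For linear equations in Hilbert spaces this was
studied by Ferretti \cite{Fer}. Chekroun, Kr\"oner and Liu \cite{CKL}
proved convergence for semilinear equations under conditions that include
the following: the nonlinearity is locally Lipschitz on the state space
$\cH$, the controls take values in a compact set, and the residual energy
vanishes uniformly,
\begin{equation}\label{residual}
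\lim_{N\to\infty}\ \sup_{u}\ \sup_{t\in[0,T]}
\|(\mathrm{Id}-\Pi_N)y(t;u)\|_{\cH}=0 .
\end{equation}
The first problem they leave open \cite[Sect.~4]{CKL} concerns models
with nonlinear advection.

In this article we treat a model in which advection acts with no
smoothing at all, the incompressible Euler equations
\begin{equation}\label{Euler-intro}
\partial_ty+y\cdot\nabla y+\nabla p=u,\qquad \dv y=0
\qquad\text{on }\T^3 .
\end{equation}
For a fixed control, Galerkin solutions converge as long as the exact
solution is smooth; see \cite{BT,MP}. Once smoothness is lost, truncated
inviscid equations can develop spurious oscillations \cite{BT,RFNM}, and
compactness gives only measure-valued limits along subsequences
\cite{DM}. In optimal control the force also depends on $N$, and it may
excite the highest modes on purpose. A Galerkin system could therefore
achieve a cost that no smooth flow approaches. For the three-dimensional
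Navier--Stokes equations, related difficulties have been handled by
choosing costs that enforce regularity \cite{Fur}, or by adding noise
and passing to subsequences \cite{Man}.

Our main result, Theorem~\ref{main}, is that no such gap occurs for
\eqref{Euler-intro}. For every smooth initial velocity $y_0$ and every
$T>0$,
\begin{equation}\label{main-intro}
\lim_{N\to\infty}\ \sup_{t\in[0,T]}|v_N(t,\Pi_Ny_0)-v(t,y_0)|=0 .
\end{equation}
Here $v_N$ is the Fourier--Galerkin value function and $v$ is the infimum
of the cost over smooth solutions. The controls range over a ball of
$L^2$ of any positive radius, or over all of $L^2$ when their cost is
quadratic. The admissible costs, which include quadratic tracking, are
described in Assumptions {\bf (A2)} and {\bf (A3)} below. To our
knowledge, even the existence of $\lim v_N$ was not known in this setting.

Condition \eqref{residual} fails here. We replace it by an equation for
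the residual energy $r^2$, and show that $v$ is also the value function
of the relaxed system
\begin{equation}\label{relaxed-intro}
\partial_tY+\dv(Y\otimes Y+r^2M)+\nabla p=u,\qquad
\dot r+r\int_{\T^3}M:\nabla Y\dd x=\beta .
\end{equation}
The pair $(Y,r)$ is the state and $(u,\beta)$ is the control, each
measured in the norm of $L^2\times\R$. The matrix field $M\ge0$, with
$\int\tr M\dd x=1$, is a further control that costs nothing.

Filtering a Galerkin solution gives a relaxed trajectory. The difficult
direction, Theorem~\ref{approx}, is to approximate a relaxed trajectory
by smooth solutions of \eqref{Euler-intro} whose forces $u_\eps$ satisfy
\begin{equation}\label{force-intro}
\|u_\eps(t)\|_{L^2}\le\big(\|u(t)\|_{L^2}^2+\beta(t)^2\big)^{1/2}+\eps
\qquad\text{for all }t\in(0,T].
\end{equation}
The first equation in \eqref{relaxed-intro} describes a subsolution in
the sense of De~Lellis and Sz\'ekelyhidi \cite{DS}. By convex
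integration, subsolutions and measure-valued solutions are limits of
exact weak solutions \cite{SW,DaS}; see \cite{CZZ} for recent work on
admissible solutions. The smooth iterates of that method have forces that
are small only in negative Sobolev norms, so they do not give admissible
controls for our problem. Closest in spirit to \eqref{force-intro} is the
work of Shnirelman \cite{Shn}, who studied the transfer between planar
steady flows of equal energy and momentum by small forces, over a time
that is not prescribed. Here the horizon and the whole path are
prescribed, and the bound has to hold at each instant. Smallness in
$L^1(0,T;L^2)$ would respect neither a control constraint nor a quadratic
cost.

The proof of \eqref{force-intro} has two parts. First, we alternate a
high-frequency shear wave between two families of layers. If the time
spent in each family depends suitably on the position, the direction of
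the wave can be turned at will with an arbitrarily small force. Second,
we give the wave a profile in which a tiny fraction of the fluid moves
very fast and carries almost all the residual energy. This beam is
steered around the torus so that its stress, averaged in time, is
$r^2M$.

Several ingredients are borrowed. The transport of short waves by a flow
is classical \cite{LH}, and profiles of large amplitude are studied in
\cite{Che}. Unidirectional patterns are the Mikado flows of \cite{DaS}.
Rotations of squares are a standard tool for approximating
measure-preserving maps \cite{BG}. Producing a stress as a time average,
with a corrector, is used in \cite{CL}, and with a moving concentrated
block in \cite{BCK}. The positivity of filtered stresses is observed in
\cite{VGK}.

The article is organized as follows. Sect.~\ref{S2} formulates the
problems and turns Galerkin solutions into relaxed trajectories.
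Sect.~\ref{S3} proves \eqref{force-intro}. Sect.~\ref{S4} derives
\eqref{main-intro} and applies it to velocity tracking. Sect.~\ref{S5}
lists the questions that remain open.

\section{Galerkin approximations and relaxed trajectories}\label{S2}

\subsection{Preliminaries}

Let $\T=\R/\Z$, and let $\cH$ be the space of divergence-free fields in
$L^2(\T^3;\R^3)$ with zero mean. We denote by $\|\cdot\|$ the $L^2$-norm,
by $\|\cdot\|_{-1}$ the $H^{-1}$-norm, and by $P$ the orthogonal
projector onto $\cH$. Smooth means $C^\infty$ in all variables, up to the
ends of the time interval. With $B(y)=P\dv(y\otimes y)$, the state
equation is
\begin{equation}\label{Euler}
\fF(y):=\partial_ty+B(y)=u .
\end{equation}
Let $\Pi_N$ be the projector of $\cH$ onto the Fourier modes with
$|k|\le N$. The Galerkin approximation of \eqref{Euler} is
\begin{equation}\label{Gal}
\dot y_N+\Pi_NB(y_N)=\Pi_Nu,\qquad y_N\in\Pi_N\cH .
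\end{equation}
Its solutions are global, because $\frac{\mathrm d}{\mathrm dt}\|y_N\|\le\|u\|$.
We shall use the elementary inequality
\begin{equation}\label{onesided}
|\langle B(y)-B(z),y-z\rangle|\le\|\nabla z\|_\infty\|y-z\|^2
\end{equation}
for smooth $y,z\in\cH$. We also use the classical fact that
\eqref{Euler}, with $u=0$ and a smooth initial datum, has a smooth
solution for a short time \cite{EM}.

The controls take values in a set $U\subset\cH$, and the cost on $[t,T]$
is
\begin{equation}\label{cost}
J_t(y,u)=\int_t^T\big[\mathcal G(y(s))+\mathcal E(u(s))\big]\dd s .
\end{equation}
We make the following assumptions.
\begin{itemize}
\item[{\bf (A1)}] {\it The initial velocity $y_0\in\cH$ is smooth.}
\item[{\bf (A2)}] {\it $\mathcal G(y)=\Gamma(y,\|y\|)$, where $\Gamma\ge0$
is defined on $\{(Y,a)\in\cH\times\R:\|Y\|\le a\}$ and is sequentially
weakly continuous.}
\item[{\bf (A3)}] {\it $U=\{u\in\cH:\|u\|\le b\}$ with $0<b\le\infty$,
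and $\mathcal E(u)=\Phi(\|u\|)$ with $\Phi\ge0$ continuous and
nondecreasing. If $b=\infty$, then $\Phi(s)=\mu s^2/2$ with $\mu>0$.}
\end{itemize}
By weak compactness, on bounded sets $\Gamma$ is bounded and is uniformly
continuous for the norm of $H^{-1}\times\R$.

The value $v(t,y_0)$ is the infimum of \eqref{cost} over the smooth
solutions of \eqref{Euler} on $[t,T]$ with $y(t)=y_0$ and $u(s)\in U$.
That such solutions exist is part of what we prove. The value
$v_N(t,\Pi_Ny_0)$ is the infimum of $J_t(y_N,u)$ over the controls
$u\in L^2(t,T;\cH)$ with values in $U$, where $y_N$ solves \eqref{Gal}
and $y_N(t)=\Pi_Ny_0$.

It is convenient to write \eqref{relaxed-intro} in terms of $R=r^2M$.

\begin{defi}\label{defrel}
Let $Y$ be a smooth field with $Y(t)\in\cH$, and let $R$ be a smooth
field of symmetric positive semidefinite matrices. Set
\[
r=\Big(\int_{\T^3}\tr R\dd x\Big)^{1/2},\qquad E=\|Y\|^2+r^2,\qquad
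u=\partial_tY+P\dv(Y\otimes Y+R).
\]
The pair $(Y,R)$ is a \emph{relaxed trajectory} if, for a bounded
function $\beta$ that vanishes where $r$ does,
\begin{equation}\label{energy}
\tfrac12\dot E=\langle u,Y\rangle+r\beta .
\end{equation}
Its \emph{effort} is $\alpha=(\|u\|^2+\beta^2)^{1/2}$. It \emph{starts
from $y_0$} if $Y=y_0$ and $R=0$ at the initial time.
\end{defi}

Testing the definition of $u$ with $Y$ shows that \eqref{energy} is
equivalent to
\begin{equation}\label{energy2}
\frac12\frac{\mathrm d}{\mathrm dt}r^2+\int_{\T^3}R:\nabla Y\dd x=r\beta .
\end{equation}
The relaxed value is
\begin{equation}\label{vbar}
\overline v(t,y_0)=\inf\int_t^T\big[\Gamma(Y,\sqrt E)+\Phi(\alpha)\big]\dd s,
\end{equation}
the infimum being over the relaxed trajectories on $[t,T]$ that start
from $y_0$ and satisfy $\alpha\le b$. All three problems are autonomous,
so we take the initial time to be $0$ until Sect.~\ref{S4}.

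\subsection{From Galerkin states to relaxed trajectories}

Let $F_N$ be the convolution with a product of Fej\'er kernels whose
spectrum lies in $\{|k|\le N\}$ and whose order tends to infinity with
$N$. The kernel is even and nonnegative, with integral one. On $\cH$ we
have $F_N\Pi_N=F_N$, $0\le F_N^2\le\mathrm{Id}$, and
$F_N\to\mathrm{Id}$ strongly.

\begin{lem}\label{filter}
Assume {\bf (A1)}. Let $y_N$ solve \eqref{Gal} with a smooth control
$u_N$ and $y_N(0)=\Pi_Ny_0$. Then
\[
Y=F_Ny_N,\qquad R=F_N(y_N\otimes y_N)-Y\otimes Y
\]
is a relaxed trajectory with $E=\|y_N\|^2$ and $\alpha\le\|u_N\|$.
Moreover,
\begin{equation}\label{near}
\|y_N(t)-y_0\|+\|Y(t)-y_0\|+r(t)\le
C\Big(\delta_N+t+\int_0^t\|u_N\|\dd s\Big),
\end{equation}
where $C$ and the positive sequence $\delta_N\to0$ depend only on $y_0$
and $T$.
\end{lem}

\begin{proof}
Jensen's inequality gives $R\ge0$. Applying $F_N$ to \eqref{Gal} gives
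$u=F_Nu_N$. With $Q_N=(\mathrm{Id}-F_N^2)^{1/2}$ we have
$r=\|Q_Ny_N\|$, $E=\|y_N\|^2$ and
\[
\tfrac12\dot E-\langle u,Y\rangle=\langle Q_Nu_N,Q_Ny_N\rangle .
\]
Hence \eqref{energy} holds with $|\beta|\le\|Q_Nu_N\|$, and
$\alpha\le\|u_N\|$.

The fields $\Pi_Ny_0$ are bounded in $C^1$. By \eqref{onesided}, the
function $z=\|y_N-\Pi_Ny_0\|$ satisfies $\dot z\le Cz+C+\|u_N\|$ and
$z(0)=0$. Gronwall's inequality gives \eqref{near} with
\[
\delta_N=N^{-1}+\|y_0-\Pi_Ny_0\|+\|y_0-F_Ny_0\|+\|Q_Ny_0\|. \qedhere
\]
\end{proof}

This trajectory does not start exactly from $y_0$, and it may saturate
the control constraint. Both defects are removed by mixing.

\begin{lem}\label{mix}
Let $(Y_0,R_0)$ and $(Y_1,R_1)$ be relaxed trajectories, and let
$\omega(t)$ be smooth. Write $c=\cos\omega$, $s=\sin\omega$ and
$D=Y_1-Y_0$. Then
\[
Y=c^2Y_0+s^2Y_1,\qquad R=c^2R_0+s^2R_1+c^2s^2D\otimes D
\]
is a relaxed trajectory with $E=c^2E_0+s^2E_1$ and
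\begin{equation}\label{mixeffort}
\alpha\le(c^2\alpha_0^2+s^2\alpha_1^2)^{1/2}
+|\dot\omega|\,(\|D\|^2+r_0^2+r_1^2)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
The tensor $Y\otimes Y+R$ is the combination of the tensors
$Y_i\otimes Y_i+R_i$ with weights $c^2$ and $s^2$. This gives the formula
for $E$, and
\[
u=c^2u_0+s^2u_1+\dot\omega\sin(2\omega)D .
\]
Using $Y_0=Y-s^2D$ and $Y_1=Y+c^2D$, we find
$\frac12\dot E-\langle u,Y\rangle=\langle X,X'\rangle$ in
$\cH\times\R^2$, where
\begin{align*}
X&=(csD,\ cr_0,\ sr_1),\\
X'&=\big(cs(u_1-u_0),\ c\beta_0,\ s\beta_1\big)
+\dot\omega\big(\cos(2\omega)D,\ -sr_0,\ cr_1\big).
\end{align*}
Since $\|X\|=r$, \eqref{energy} holds with $|\beta|\le\|X'\|$. In the
vector $(u,X')$, the terms without $\dot\omega$ have squared norm
$c^2\alpha_0^2+s^2\alpha_1^2$. The coefficient of $\dot\omega$ has
squared norm $\|D\|^2+s^2r_0^2+c^2r_1^2$. This proves \eqref{mixeffort}.
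\end{proof}

\begin{lem}\label{start}
Assume {\bf (A1)}. Let $u_N$ be smooth controls, bounded in
$L^2(0,T;\cH)$, and let $y_N$ be as in Lemma~\ref{filter}. Fix
$\eps\in(0,1)$. For large $N$ there are relaxed trajectories $(Y_N,R_N)$
on $[0,T]$, starting from $y_0$, and numbers $\eps_N\to0$, such that
\begin{gather}
\alpha_N(t)\le\sqrt{1-\eps}\,\|u_N(t)\|
+\eps_N\Big(1+\frac1t\int_0^t\|u_N\|\dd s\Big),\label{start1}\\
\limsup_{N\to\infty}\ \sup_{t\in[0,T]}
\Big(\|Y_N-y_N\|_{-1}+\big|E_N-\|y_N\|^2\big|\Big)\le C\eps .\label{start2}
\end{gather}
The constant $C$ does not depend on $\eps$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{filter} to the controls $0$ and $u_N$, and mix the
results with constant weights $\eps$ and $1-\eps$. The resulting
trajectory has effort at most $\sqrt{1-\eps}\,\|u_N\|$, and it satisfies
\eqref{near} with a larger constant. It also satisfies \eqref{start2},
because all states are bounded in $\cH$ and $F_N\to\mathrm{Id}$ in
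operator norm from $L^2$ to $H^{-1}$.

Let $t_N=\sqrt{\delta_N}$. Since
$\int_0^{t_N}(t+\delta_N)^{-1}\dd t\to\infty$, there are smooth functions
$\omega_N$ with
\[
\omega_N(0)=0,\qquad \omega_N=\pi/2\ \text{ near }t_N,\qquad
\sup_t\,(t+\delta_N)|\dot\omega_N(t)|\to0 .
\]
On $[0,t_N]$, apply Lemma~\ref{mix} with angle $\omega_N$. Take for $Y_0$
the unforced smooth solution issued from $y_0$, with $R_0=0$, and for
$(Y_1,R_1)$ the trajectory just built. After $t_N$, keep the latter. Then
\eqref{start1} follows from \eqref{near} and \eqref{mixeffort}. By
\eqref{near}, on $[0,t_N]$ all the velocities tend uniformly to $y_0$ in
$\cH$ and all the residual energies tend to zero. Thus \eqref{start2} is
preserved.
\end{proof}

\section{Approximation by smooth flows: Uniform-in-time results}\label{S3}

\subsection{Preliminaries on waves}

Consider bounded functions $Y:[0,T]\to\cH$ and $E,\alpha:[0,T]\to\R$. We
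call the triple $(Y,E,\alpha)$ \emph{attainable} if for each $\eps>0$
there is a smooth $y$ with values in $\cH$, with $y(0)=Y(0)$, such that
for all $t\in(0,T]$
\begin{equation}\label{attain}
\|y-Y\|_{-1}+\big|\|y\|^2-E\big|\le\eps,\qquad
\|\fF(y)\|\le\alpha+\eps .
\end{equation}
Attainability is preserved if $\alpha$ is increased. It is also preserved
under uniform limits in $H^{-1}\times\R^2$ with $Y(0)$ fixed.

A \emph{wave} consists of a smooth field $Y$ with values in $\cH$, a
smooth unit vector $e(t)\in\R^3$, and a smooth function
$\Psi(t,x,\theta)$ on $[0,T]\times\T^3\times\T$ that vanishes for $t=0$
and for $\theta=0$. We write $D_t=\partial_t+Y\cdot\nabla$ and
$\partial_e=e\cdot\nabla$, and we set
\begin{equation}\label{fg}
\begin{aligned}
&w=\partial_\theta\Psi,\qquad \sigma=\int_\T w^2\dd\theta,\qquad
f=\partial_tY+P\dv(Y\otimes Y+\sigma\,e\otimes e),\\
&g=D_tw+w\,e\cdot\partial_eY+w\,\partial_ew
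-(\partial_e\Psi)\,\partial_\theta w-\partial_e\sigma .
\end{aligned}
\end{equation}
The wave represents a flow $Y+we$ in which $\theta$ is a rapidly varying
phase. Integration by parts gives $\int_\T g\dd\theta=0$. The energy and
the effort of the wave are
\[
E_w=\|Y\|^2+\int_{\T^3}\sigma\dd x,\qquad
\cN=\Big(\|f\|^2+\int_{\T^3}\!\int_\T g^2\dd\theta\dd x\Big)^{1/2}.
\]
The derivative $\dot e$ does not enter $\cN$. Our first goal is to show
that $(Y,E_w,\cN)$ is nevertheless attainable.

A \emph{phase} is a solution of $D_t\varphi=0$ that equals $k\cdot x$ at
some time, with $k\in\mathbb Q^3\setminus\{0\}$. We use finitely many
phases at once, and frequencies tend to infinity along multiples of a
common denominator. Then $\lambda\varphi$ is a well-defined map from
$\T^3$ to $\T$.

Let $\varphi=(\varphi_1,\varphi_2)$ be phases with everywhere independent
gradients, and let $F(t,x,\xi)$ be smooth, with $\xi\in\T^2$. Expanding
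$F$ in a Fourier series in $\xi$ and integrating by parts in $x$ gives
\begin{equation}\label{equi}
\lim_{\lambda\to\infty}\int_{\T^3}F(t,x,\lambda\varphi)\dd x
=\int_{\T^3}\!\int_{\T^2}F\dd\xi\dd x\qquad\text{uniformly in }t .
\end{equation}

Next, let $y=Y+(W+\lambda^{-1}W^1+\lambda^{-2}W^2)(t,x,\lambda\varphi)$
with smooth profiles. Suppose that, on some region,
$W\cdot\nabla\varphi_i=0$ for each variable $\xi_i$ on which the profiles
depend there. For these $i$ we have
$(\partial_t+y\cdot\nabla)(\lambda\varphi_i)=W^1\cdot\nabla\varphi_i+O(\lambda^{-1})$.
The chain rule then gives
$\partial_ty+y\cdot\nabla y=\mathcal A(t,x,\lambda\varphi)+O(\lambda^{-1})$,
where
\begin{equation}\label{accel}
\mathcal A=D_tY+D_tW+W\cdot\nabla(Y+W)
+\sum_i(W^1\cdot\nabla\varphi_i)\,\partial_{\xi_i}W .
\end{equation}
On profiles, $D_t$ and $\nabla$ always act at fixed $\xi$.

\subsection{Exchange of two phases}

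The next lemma moves a profile from the variable $\xi_1$ to the variable
$\xi_2$. The force needed is bounded independently of how quickly, in
space or in time, the exchange is made. We write
$\nabla_\xi^\perp=(\partial_{\xi_2},-\partial_{\xi_1})$.

\begin{lem}\label{switch}
On a compact time interval, let $Y$ and $n$ be smooth vector fields on
$\T^3$. Let $A(t,x,\theta)$ be smooth, periodic in $\theta$, and zero for
$\theta=0$. There is a constant $C$ with the following property. For
every smooth real function $s(t,x)$ there are smooth functions
$G(t,x,\xi)\in\R^2$ and $\psi(t,x,\xi)\in\R$ such that:
\begin{itemize}
\item[(i)] $G=(A(t,x,\xi_1),0)$ where $s\le0$, and
$G=(0,A(t,x,\xi_2))$ where $s\ge3$. In both regions $\psi=0$.
\item[(ii)] The functions $\Theta=\dv_\xi G$ and
\[
\Xi=D_t\Theta+\Theta\,n\cdot\nabla\Theta
+\big(\nabla_\xi^\perp\psi-(n\cdot\nabla)G\big)\cdot\nabla_\xi\Theta
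\]
satisfy $|\Theta|\le C$ and $\int_{\T^2}\Xi^2\dd\xi\le C$ for all $(t,x)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\kappa>0$ be small. Choose a smooth even function
$\chi_0:\T\to[0,1]$ that vanishes near $0$, equals $1$ at distance at
least $\kappa$ from $0$, and satisfies $|\chi_0^{(i)}|\le C\kappa^{-i}$
for $i=1,2$. Set $\chi(\xi)=\chi_0(\xi_1)\chi_0(\xi_2)$.

In the open unit square, the level curves of
$h=\sin(\pi\xi_1)\sin(\pi\xi_2)$ are closed and invariant under the
quarter turn $(\xi_1,\xi_2)\mapsto(1-\xi_2,\xi_1)$. The maximum of $h$ is
nondegenerate, so the period of the flow of $\nabla^\perp_\xi h$ is a
smooth function of $h\in(0,1]$. Multiply $\nabla^\perp_\xi h$ by a
quarter of this period, by the appropriate sign, and by a cut-off
function of $h$. We obtain a smooth divergence-free field $\gamma$,
compactly supported in the open square, whose flow $X_\varsigma$ is such
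that $X_1$ is the quarter turn on the support of $\chi$.

Let $H:\R\to[0,1]$ be smooth, equal to $0$ near $(-\infty,0]$ and to $1$
near $[1,\infty)$. Omitting $(t,x)$, define
\[
G=\begin{cases}
\big([1-H(s)(1-\chi)]A(\xi_1),\ 0\big),& s\le1,\\
(X_{H(s-1)})_*\big(\chi A(\xi_1),\ 0\big),& 1\le s\le2,\\
\big(0,\ [\chi+H(s-2)(1-\chi)]A(\xi_2)\big),& s\ge2,
\end{cases}
\]
where the star denotes the push-forward of vector fields. The three
formulas match smoothly. Let a prime denote the derivative with respect
to $s$. Then
\begin{equation}\label{Xi}
\Xi=\Xi_0+(D_ts)\Theta'
+(n\cdot\nabla s)\big(\Theta\Theta'-G'\cdot\nabla_\xi\Theta\big)
+\nabla_\xi^\perp\psi\cdot\nabla_\xi\Theta,
\end{equation}
where $\Xi_0$ is the value of $\Xi$ computed with $s$ frozen and
$\psi=0$.

For $s\le1$, take $\psi=0$. Since $A$ vanishes at $\theta=0$, the fields
$G$ and $G'$ and the first derivatives of $G$ in $(t,x)$ at frozen $s$
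are $O(\operatorname{dist}(\xi_1,\Z))$. Likewise $\Theta$, $\Theta'$ and
the first derivatives of $\Theta$ in $(t,x)$ at frozen $s$ are bounded
independently of $\kappa$. The second component of $G$ is zero, so the
only $\xi$-derivative of $\Theta$ that enters \eqref{Xi} is
$\partial_{\xi_1}\Theta$. It is $O(\kappa^{-1})$ where
$\operatorname{dist}(\xi_1,\Z)\le\kappa$, and $O(1)$ elsewhere. Hence
$\Xi_0$, $\Theta'$ and $G'\cdot\nabla_\xi\Theta$ are bounded
independently of $\kappa$. The last two vanish outside a set of $\xi$ of
measure at most $4\kappa$. Therefore
\[
\|\Xi\|_{L^2(\T^2)}\le C+C\sqrt\kappa\,(|D_ts|+|\nabla s|).
\]
Choosing $\kappa$ small, depending on $s$, gives (ii) in this region. The
region $s\ge2$ is symmetric.

For $1\le s\le2$, the maps $X_\varsigma$ preserve area and do not depend
on $(t,x)$. Thus $\Theta$ and $\Xi_0$ are their values at $s=1$ composed
with $X_{H(s-1)}^{-1}$, and they obey the same bounds. With
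$\widetilde\gamma=H'(s-1)\gamma$ we have
$\Theta'+\widetilde\gamma\cdot\nabla_\xi\Theta=0$. It follows that
$G'+\Theta\widetilde\gamma$ is divergence-free in $\xi$. It is also
compactly supported in the open square. We may therefore define $\psi$,
smooth in all variables and compactly supported in that square, by
\[
\nabla^\perp_\xi\psi=(D_ts)\,\widetilde\gamma
+(n\cdot\nabla s)\,(G'+\Theta\widetilde\gamma).
\]
It vanishes near $s=1$ and $s=2$. Substituting in \eqref{Xi} gives
$\Xi=\Xi_0$, and the proof is complete.
\end{proof}

\subsection{Waves with a prescribed direction}

Complete $e(t)$ to a smooth orthonormal frame $(e,k^0,k^1)$ with
$k^1=e\times k^0$. Set $k^{j+2}=-k^j$ for $j\in\Z$, and
\[
\cJ=k^0\otimes k^0-k^1\otimes k^1 .
\]
We shall let the wave oscillate successively in the directions $k^j$. The
function $m$ below determines how the time is divided between even and
odd $j$.

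\begin{lem}\label{alternate}
Let $(Y,e,\Psi)$ be a wave, and let $m(t,x)$ be smooth with $|m|\le1/4$.
Then the triple
\[
\big(Y,\ E_w,\ \cN+4\|w\|_\infty\|\dot e-m\cJ\partial_eY\|\big)
\]
is attainable.
\end{lem}

\begin{proof}
Extend $Y$ and the frame smoothly to a neighborhood of $[0,T]$. After a
uniformly small change, we may assume that $|m|\le1/2$ and that
$m(t,\cdot)$ is a nonconstant trigonometric polynomial for every $t$.
Indeed, approximate $m$ by a trigonometric polynomial in $x$ and add a
small multiple of a higher mode. The level sets of $m(t,\cdot)$ are then
null sets, and by compactness
\begin{equation}\label{level}
\lim_{\eta\to0}\ \sup_{t\in[0,T]}\ \sup_{z\in\R}\
\big|\{x:|m(t,x)-z|\le\eta\}\big|=0 .
\end{equation}
We choose three parameters in the following order: a small time step
$\tau$, a small width $\eta$, and a large frequency $\lambda$. Terms
written $O(1)$, $O(\tau)$ or $O(\tau^2)$ are uniform in all three.

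\medskip
{\sc Step 1}: Construction of the flow. Let $\varphi^j$ be a phase that
is linear at time $j\tau$, with a rational gradient within $\tau^2$ of
$k^j(j\tau)$. For $|t-j\tau|\le2\tau$,
\begin{equation}\label{phase}
\nabla\varphi^j=k^j(j\tau)-(t-j\tau)\nabla(k^j\cdot Y)+O(\tau^2),\qquad
\nabla^2\varphi^j=O(\tau).
\end{equation}
Set
\[
p_j=\tfrac12\big(1+(-1)^jm\big)\in[\tfrac14,\tfrac34],\qquad
z_j=\frac{t/\tau-j}{p_j}.
\]
Since $p_j+p_{j+1}=1$, the sets $\{|z_j|\le1\}$ tile space-time. We call
$\{|t/\tau-j-p_j|\le\eta\}$ the \emph{$j$-th window}. It surrounds the
boundary between the tiles $j$ and $j+1$, and it is contained in the slab
$j\tau<t<(j+1)\tau$. The part of the $j$-th tile outside the windows is
the \emph{$j$-th zone}.

Choose a smooth function $\vartheta(z)$ with $0\le\vartheta'\le2$ such
that $\vartheta=0$ for $z\le-1+5\eta$, $\vartheta=1$ for $z\ge1-5\eta$,
and $\vartheta=(1+z)/2$ for $|z|\le1-10\eta$. In the $j$-th zone, define
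\[
a=\vartheta(z_j)\nabla\varphi^{j+1}-(1-\vartheta(z_j))\nabla\varphi^{j-1},
\qquad n=\nabla\varphi^j\times a,\qquad d=n/|n|,
\]
and
\begin{equation}\label{yzone}
y=Y+\curl\big[\lambda^{-1}|n|^{-1}\Psi(t,x,\lambda\varphi^j)\,a\big].
\end{equation}

In the $j$-th window, let $\varphi=(\varphi^j,\varphi^{j+1})$ and
$n=\nabla\varphi^j\times\nabla\varphi^{j+1}$. Apply Lemma~\ref{switch} on
the slab, with
\[
A=\Psi/|n|,\qquad s=\tfrac32+3(t/\tau-j-p_j)/\eta,
\]
and set
\begin{equation}\label{ywindow}
y=Y+\curl\big[\lambda^{-1}(G_1\nabla\varphi^{j+1}-G_2\nabla\varphi^j)
+\lambda^{-2}\psi\,n/|n|^2\big],
\end{equation}
where $G$ and $\psi$ are evaluated at $\xi=\lambda\varphi$.

Near the common boundary of this window and the $j$-th zone we have
$a=\nabla\varphi^{j+1}$. Near its common boundary with the next zone we
have $a=-\nabla\varphi^j$. By Lemma~\ref{switch}(i), the two vector
potentials coincide near both boundaries. So $y$ is smooth and takes
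values in $\cH$. Also $y(0)=Y(0)$, because $t=0$ lies in the zone $j=0$
and $\Psi$ vanishes there. On each slab only the two phases $\varphi^j$
and $\varphi^{j+1}$ oscillate, so \eqref{equi} and \eqref{accel} apply.

Call a point \emph{good} if $|z_j|\le1-12\eta$ for some $j$, and
\emph{bad} otherwise. By \eqref{level}, for fixed $\tau$ the measure of
the bad set at time $t$ tends to zero with $\eta$, uniformly in $t$.

\medskip
{\sc Step 2}: The acceleration in a window. Computing the curl in
\eqref{ywindow} gives
\[
W=\Theta n,\qquad
\big(W^1\cdot\nabla\varphi^j,\ W^1\cdot\nabla\varphi^{j+1}\big)
=\nabla_\xi^\perp\psi-(n\cdot\nabla)G .
\]
The field $W$ is orthogonal to both phase gradients. By \eqref{accel},
\[
\mathcal A=D_tY+\Xi\,n+\Theta\,(D_tn+n\cdot\nabla Y)
+\Theta^2\,n\cdot\nabla n .
\]
Lemma~\ref{switch} bounds the mean square of $\mathcal A$ in $\xi$ by a
constant independent of $\eta$.

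\medskip
{\sc Step 3}: The acceleration in a zone. From \eqref{yzone},
\[
W=wd,\qquad W^1\cdot\nabla\varphi^j=-\dv(\Psi d),
\]
and $d\cdot\nabla\varphi^j=0$. Write $k'=k^{j+1}$. The vector
$\nabla\varphi^{j+1}+\nabla\varphi^{j-1}$ is $O(\tau)$, while
$\nabla z_j=O(1)$ and $D_tz_j=O(\tau^{-1})$. Together with \eqref{phase},
this gives
\[
a=k'+O(\tau),\qquad d=e+O(\tau),\qquad \nabla d=O(\tau),\qquad D_td=O(1).
\]
Since $D_td\cdot d=0$, formulas \eqref{fg} and \eqref{accel} yield
\begin{equation}\label{Azone}
\mathcal A=D_tY+(\partial_e\sigma+g)\,e+w\,(\ell\,k^j+\ell'k')+O(\tau),
\end{equation}
where $\ell$ and $\ell'$ are the components of $D_td+\partial_eY$ along
$k^j$ and $k'$. They are bounded and independent of $\theta$. In
particular $\mathcal A=O(1)$ throughout the zone.

We compute $\ell'$ at a good point. Put $S'=k'\cdot\partial_eY$. By
\eqref{phase} and $e\cdot\dot k'=-\dot e\cdot k'$,
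\[
e\cdot(\nabla\varphi^{j+1}+\nabla\varphi^{j-1})
=2\tau\,(S'-\dot e\cdot k')+O(\tau^2).
\]
Moreover $D_t[\vartheta(z_j)]=(2\tau p_j)^{-1}+O(1)$, and every phase
satisfies $e\cdot D_t\nabla\varphi=-\nabla\varphi\cdot\partial_eY$. Hence
\[
e\cdot D_ta=-S'+(S'-\dot e\cdot k')/p_j+O(\tau).
\]
Differentiating $d\cdot a=0$ gives $k'\cdot D_td=-e\cdot D_ta+O(\tau)$.
Therefore
\begin{equation}\label{ellprime}
\ell'=\frac{\dot e\cdot k'+(-1)^jmS'}{p_j}+O(\tau)
=\frac{(\dot e-m\cJ\partial_eY)\cdot k'}{p_j}+O(\tau).
\end{equation}

\medskip
{\sc Step 4}: Conclusion. We may subtract any gradient from the
acceleration when estimating $\fF(y)$. First subtract the gradient part
of $D_tY+(\partial_e\sigma)e$, which leaves $f$. Next subtract, for each
$j$, the gradient of
$\lambda^{-1}\widetilde\chi\,\ell\,\Psi(t,x,\lambda\varphi^j)$. Here
$\widetilde\chi\in[0,1]$ is a smooth cut-off that is supported in the
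$j$-th zone and equals $1$ at its good points. Up to $O(\tau)$, and up to
terms that vanish as $\lambda\to\infty$, this gradient equals
$\widetilde\chi\,w\ell k^j$.

At good points the remaining profile is $f+ge+w\ell'k'+O(\tau)$. At bad
points its mean square in $\xi$ is bounded independently of $\eta$. The
function $g$ has zero mean in $\theta$. Thus \eqref{equi} and
\eqref{ellprime} give, uniformly in $t$,
\[
\|\fF(y)\|\le\cN+4\|w\|_\infty\|\dot e-m\cJ\partial_eY\|
+O(\tau)+o_\eta(1)+o_\lambda(1).
\]
Finally, $W$ has zero mean in $\xi$. Its mean square is $\sigma$ in the
zones, and is bounded independently of $\eta$ in the windows. So
\eqref{equi} also gives the first inequality in \eqref{attain}.
\end{proof}

To remove the extra term in Lemma~\ref{alternate}, we add to $Y$ a field
of small amplitude and large shear.

\begin{lem}\label{wave}
For every wave, the triple $(Y,E_w,\cN)$ is attainable.
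\end{lem}

\begin{proof}
Choose in turn a large number $S$, a small number $\Delta$ with
$T/\Delta\in\Z$, and a large frequency $L$. Divide $[0,T]$ into intervals
of length $\Delta$. Reparametrize $e$ and its frame so that they are
constant near the ends of each interval, shifting time by at most
$\Delta$ and at most doubling the speed. This changes $\cN$ by
$O(\Delta)$.

Let $q=\cJ\dot e$. It is orthogonal to $e$, it is bounded independently
of $\Delta$, and it vanishes near the ends of each interval. On each
interval, take a phase $\varphi$ for $Y$ with
$\nabla\varphi=e+O(\Delta)$, and set
\[
Y'=S\curl\Big[\frac{\cos(2\pi L\varphi)}{(2\pi L)^2}\;e\times q\Big]
=\frac{S\sin(2\pi L\varphi)}{2\pi L}\,\big(q+O(\Delta)\big).
\]
This field is smooth on $[0,T]$, takes values in $\cH$, and vanishes at
$t=0$. As $L\to\infty$, the quantities $Y'$, $D_tY'$ and
$Y'\cdot\nabla Y'$ tend uniformly to zero, while
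\[
\partial_eY'=S\cos(2\pi L\varphi)\,q+O(S\Delta)+o_L(1).
\]
Since $e\cdot q=0$, replacing $Y$ by $Y+Y'$ changes $\cN$ by
$O(S\Delta)+o_L(1)$ and $E_w$ by $o_L(1)$.

Take
\[
m=\chi(t)\,\frac{\cos(2\pi L\varphi)}{1+S\cos^2(2\pi L\varphi)},
\]
where $\chi\in[0,1]$ is smooth, equals $1$ on the support of $q$, and
vanishes near the ends of each interval. Then $|m|\le S^{-1/2}$. Using
$\cJ q=\dot e$, we obtain
\[
\dot e-m\cJ\partial_e(Y+Y')
=\frac{\dot e}{1+S\cos^2(2\pi L\varphi)}+O(S^{-1/2})+O(S\Delta)+o_L(1).
\]
By the one-phase version of \eqref{equi}, the $L^2$-norm of the first
term is $o_S(1)+o_L(1)$, uniformly in $t$. Apply Lemma~\ref{alternate} to
the wave $(Y+Y',e,\Psi)$ and pass to the limit.
\end{proof}

\subsection{Approximation of relaxed trajectories}

The direction $e$ is now at our disposal. We use it to steer a fast beam.

\begin{thm}\label{approx}
Let $(Y,R)$ be a relaxed trajectory on $[0,T]$ with $R(0)=0$, with energy
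$E$ and effort $\alpha$. For every $\eps>0$ there is a smooth solution
$y$ of \eqref{Euler} on $[0,T]$, with a smooth force $u_\eps$ and
$y(0)=Y(0)$, such that for all $t\in(0,T]$
\[
\|y(t)-Y(t)\|_{-1}+\big|\|y(t)\|^2-E(t)\big|\le\eps,\qquad
\|u_\eps(t)\|\le\alpha(t)+\eps .
\]
\end{thm}

\begin{proof}
We must show that $(Y,E,\alpha)$ is attainable. By Lemma~\ref{wave}, it
suffices to approximate this triple by waves.

\medskip
{\sc Step 1}: Normal form. By \eqref{energy2}, the derivative of $r^2$
vanishes at $t=0$. Since $\partial_tR(0)\ge0$, it follows that
$\partial_tR(0)=0$, so $R/t^2$ is smooth. Replace $R$ by
$R+\delta^2t^2\mathrm{Id}/3$ with $\delta$ small. This leaves $u$
unchanged and increases $|\beta|$ by at most $\delta$ on $(0,T]$. We may
thus assume that $r/t$ is smooth and positive on $[0,T]$. Then $M=R/r^2$
is smooth, $\int\tr M\dd x=1$, and for $t>0$
\begin{equation}\label{rdot}
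\beta=\dot r+r\int_{\T^3}M:\nabla Y\dd x .
\end{equation}
We extend $\beta$ smoothly to $t=0$ by this formula.

\medskip
{\sc Step 2}: The path of the beam. Given a large number $K$ and a unit
vector $e(t)$, define $X(t)\in\T^3$ and $\zeta(t),V(t)\in\R$ by
$X(0)=0$, $\zeta(0)=0$ and
\begin{equation}\label{beam}
\begin{gathered}
\dot X=Y(t,X)+Ve,\qquad V=Kr\exp\zeta,\\
\dot\zeta=\int_{\T^3}M:\nabla Y\dd x-e\cdot\partial_eY(t,X).
\end{gathered}
\end{equation}
The functions $\zeta$ and $\dot\zeta$ are bounded independently of $K$
and $e$. Hence $V\ge c_0Kt$ with $c_0>0$, and $V+|\dot V|\le CK$. We
claim that there are smooth choices $e=e_K$ such that, along a sequence
$K\to\infty$,
\begin{equation}\label{occupation}
e(t)\otimes e(t)\,\delta_{X(t)}(\mathrm dx)\dd t\ \rightharpoonup\
M\dd x\dd t
\end{equation}
as measures on $[0,T]\times\T^3$.

By diagonalization and Riemann sums, the measure $M(t,x)\dd x$ is
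approximated by convex combinations of measures
$\hat e\otimes\hat e\,\delta_{\hat x}$ with $|\hat e|=1$. Realizing the
weights as fractions of short time intervals, we see that
$M\dd x\dd t$ is a weak limit of measures
$\hat e(t)\otimes\hat e(t)\,\delta_{\hat x(t)}\dd t$ with step functions
$\hat e$ and $\hat x$. By a diagonal argument it is enough to approximate
one such measure.

Divide $[K^{-1/4},T]$ into intervals of length comparable to $K^{-1/2}$.
There $V\ge c_0K^{3/4}$. At the start of each interval, point $e$ toward
$\hat x$ until the integral of $V$ equals the initial distance. This
takes a time $O(K^{-3/4})$ and brings $X$ within $O(K^{-3/4})$ of
$\hat x$. In the rest of the interval, let $e$ alternate between $\hat e$
and $-\hat e$, reversing after each time $K^{-2}$. The integral of $Ve$
then stays $O(K^{-1})$, so $X$ stays within $O(K^{-1/2})$ of $\hat x$.
Thus $e\otimes e=\hat e\otimes\hat e$ and $X-\hat x\to0$ outside a set of
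times whose measure tends to zero. We make $e$ smooth by changing it on a
sufficiently small set of times. The claim follows.

From \eqref{beam} and \eqref{occupation}, $\zeta\to0$ uniformly on
$[0,T]$.

\medskip
{\sc Step 3}: The shape of the beam. Fix a small $\delta>0$. Let $\rho_0$
be a smooth probability density supported in the ball of radius $\delta$
about the origin. Let $\rho$ solve
\[
\partial_t\rho+\overline Y\cdot\nabla\rho=0,\qquad\rho(0)=\rho_0,
\]
where
\[
\overline Y(t,z)=\int_{\T^3}\big[Y(t,x+z)-Y(t,x)\big]\tr M(t,x)\dd x .
\]
The field $\overline Y$ is smooth and divergence-free, and it vanishes at
$z=0$. So $\rho(t)$ is a probability density supported in a ball of
radius $C\delta$ about the origin, with $C$ independent of $\delta$.

Define $Y_K=Y+Z_K$, where $Z_K(0)=0$ and
\[
\partial_tZ_K=-r^2P\dv\big[\rho(t,\cdot-X)\,e\otimes e-\rho*M\big].
\]
All spatial derivatives of the right-hand side are bounded independently
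of $K$. By \eqref{occupation} and the Arzel\`a--Ascoli theorem,
$Z_K\to0$ in $C([0,T];C^l)$ for every $l$.

Next let $\rho_K$ solve
\[
\partial_t\rho_K+\big[Y_K(t,X+z)-Y(t,X)\big]\cdot\nabla_z\rho_K=0,
\qquad\rho_K(0)=\rho_0 .
\]
The velocity in this equation is bounded in every spatial $C^l$-norm. It
converges weakly in time to $\overline Y$, as is seen by taking the trace
in \eqref{occupation}. Hence the $\rho_K$ are precompact in
$C([0,T];C^l)$, and every limit solves the equation for $\rho$. By
uniqueness, $\rho_K\to\rho$ in $C([0,T];C^l)$ for every $l$.

The volume fraction of the beam is
\[
c(t,x)=K^{-2}\big[\rho_K(t,x-X(t))+K^{-1}\big].
\]
For large $K$ it lies in $(0,1/2)$. By \eqref{beam}, it satisfies exactly
\begin{equation}\label{transport}
D_tc+V\partial_ec=0,
\end{equation}
where from now on $D_t=\partial_t+Y_K\cdot\nabla$.

\medskip
{\sc Step 4}: The profile. Let $V_0=-cV/(1-c)$. Consider the periodic
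function of $\theta$ that equals $V$ for $|\theta|<c/2$ and $V_0$ on the
rest of $\T$. It has zero mean. Let $w$ be its convolution in $\theta$
with an even mollifier supported in $[-\eta,\eta]$, where
$\eta<\min c/4$, and let $\Psi=\int_0^\theta w\dd\theta'$. Since $V(0)=0$,
the triple $(Y_K,e,\Psi)$ is a wave. We let $\eta\to0$ first, then
$K\to\infty$, and finally $\delta\to0$.

As $\eta\to0$, the function $\sigma$ tends to $cV^2/(1-c)$. As
$K\to\infty$, the difference between the latter and $r^2\rho(t,x-X)$
tends to zero. Both limits hold in $C([0,T];C^1)$. The definition of
$Z_K$ therefore gives, uniformly in $t$,
\begin{equation}\label{fconv}
E_w\to E,\qquad f\to u+r^2P\dv(\rho*M-M)=u+O(\delta)\quad\text{in }L^2 .
\end{equation}

We next show that $g$ is bounded as $\eta\to0$. By evenness, it suffices
to consider the layer $|z|\le\eta$, where $z=\theta-c/2$. There
\[
w=V+(V_0-V)H_\eta(z),\qquad
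\Psi=\tfrac12cV+Vz+(V_0-V)\int_{-\infty}^zH_\eta,
\]
where $H_\eta$ is the mollified Heaviside function. Since $V$ does not
depend on $x$, it follows that
$\partial_e\Psi=\frac12(V-w)\partial_ec+O(\eta)$. The terms of $g$ that
contain $H_\eta'$ add up to
\begin{multline*}
-(V_0-V)H_\eta'\,\big[\tfrac12D_tc+\tfrac12w\,\partial_ec+\partial_e\Psi\big]\\
=-(V_0-V)H_\eta'\,\big[\tfrac12(D_tc+V\partial_ec)+O(\eta)\big].
\end{multline*}
By \eqref{transport} this is bounded independently of $\eta$. So are the
other terms.

Outside the two layers, $g$ takes two values for each $(t,x)$. In the
beam it equals
\[
g_1=\dot V+V\,e\cdot\partial_eY_K-\partial_e\sigma .
\]
Because $\int_\T g\dd\theta=0$, the other value is $-cg_1/(1-c)+O(\eta)$.
Hence $\int_\T g^2\dd\theta$ tends to $cg_1^2/(1-c)$ as $\eta\to0$. By
\eqref{rdot} and \eqref{beam},
\[
\frac{g_1}{K}=\exp(\zeta)\Big[\beta
+r\,e\cdot\big(\partial_eY_K(t,x)-\partial_eY(t,X)\big)\Big]
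-\frac{\partial_e\sigma}{K}.
\]
This quantity is bounded. On the support of $\rho(t,\cdot-X)$ it equals
$\beta+O(\delta)+o_K(1)$. Since $K^2c-\rho(t,\cdot-X)\to0$ uniformly, we
conclude that, uniformly in $t$,
\[
\int_{\T^3}\!\int_\T g^2\dd\theta\dd x\le\beta^2+O(\delta)+o_K(1)+o_\eta(1).
\]
Together with \eqref{fconv}, this shows that the parameters can be chosen
so that $\cN$ exceeds $\alpha$ by an arbitrarily small amount on $(0,T]$,
while $(Y_K,E_w)$ is uniformly close to $(Y,E)$. Since $Y_K(0)=Y(0)$,
Lemma~\ref{wave} completes the proof.
\end{proof}

\begin{cor}\label{exist}
Let $y_0\in\cH$ be smooth, and let $T,b>0$. There is a smooth solution of
\eqref{Euler} on $[0,T]$ with $y(0)=y_0$ and $\sup_t\|u(t)\|\le b$.
\end{cor}

\begin{proof}
Lemma~\ref{start} with $u_N=0$ gives relaxed trajectories starting from
$y_0$ whose effort is uniformly as small as we wish. Apply
Theorem~\ref{approx} to one of them.
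\end{proof}

\section{Galerkin approximations of value functions: Convergence results}
\label{S4}

\subsection{The convergence theorem}

We can now prove the main result.

\begin{thm}\label{main}
Assume {\bf (A1)}--{\bf (A3)}, and let $T>0$. Then $v(t,y_0)$ is finite
and equals $\overline v(t,y_0)$ for every $t\in[0,T]$. Moreover,
\[
\lim_{N\to\infty}\ \sup_{t\in[0,T]}|v_N(t,\Pi_Ny_0)-v(t,y_0)|=0 .
\]
\end{thm}

\begin{proof}
We first take $t=0$, drop the arguments, and prove that
\begin{equation}\label{chain}
\limsup_{N\to\infty}v_N\le v\le\overline v\le\liminf_{N\to\infty}v_N .
\end{equation}

\medskip
{\sc Step 1}: $\limsup v_N\le v$. Let $(y,u)$ be a smooth admissible
pair, and let $y_N$ solve \eqref{Gal} with the same control. By
\eqref{onesided},
\[
\frac{\mathrm d}{\mathrm dt}\|y_N-\Pi_Ny\|
\le\|\nabla\Pi_Ny\|_\infty\|y_N-\Pi_Ny\|+\|B(y)-B(\Pi_Ny)\| .
\]
Since $y$ is smooth, Gronwall's inequality shows that $y_N\to y$ in
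$C([0,T];\cH)$. Thus $J_0(y_N,u)\to J_0(y,u)$.

\medskip
{\sc Step 2}: $v\le\overline v$. Consider a relaxed trajectory starting
from $y_0$ with $\alpha\le b$. If $b<\infty$, Lemma~\ref{start} with
$u_N=0$ gives a second one with effort at most $b/2$. Mix the two by
Lemma~\ref{mix}, with a small constant weight on the second. This
increases the cost by an arbitrarily small amount and achieves
$\sup\alpha<b$. If $b=\infty$, this inequality already holds.

For small $\eps$, the flow given by Theorem~\ref{approx} is then
admissible. By {\bf (A2)} and {\bf (A3)}, its cost exceeds the relaxed
cost by an amount that tends to zero with $\eps$.

\medskip
{\sc Step 3}: $\overline v\le\liminf v_N$. The zero control shows that
the numbers $v_N$ are bounded. Smooth controls with values in $U$ are
dense among the admissible ones, and the Galerkin cost is continuous in
the control. So there are smooth admissible controls $u_N$ with
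$J_0(y_N,u_N)\le v_N+1/N$. By {\bf (A3)}, they are bounded in
$L^2(0,T;\cH)$. Fix $\eps\in(0,1)$ and apply Lemma~\ref{start}.

If $b<\infty$, the last term in \eqref{start1} tends to zero uniformly.
Thus $\alpha_N\le b$ for large $N$. If $b=\infty$, that term tends to
zero in $L^2(0,T)$, by Hardy's inequality. In both cases,
\[
\int_0^T\Phi(\alpha_N)\dd t\le\int_0^T\Phi(\|u_N\|)\dd t+o_N(1).
\]
By \eqref{start2} and {\bf (A2)}, the state costs of $(Y_N,R_N)$ and of
$y_N$ differ by $o_\eps(1)+o_N(1)$. Letting $N\to\infty$ and then
$\eps\to0$ completes the proof of \eqref{chain}.

\medskip
{\sc Step 4}: Uniformity in $t$. By autonomy, \eqref{chain} holds for
each initial time $t<T$, and all the values vanish at $t=T$. The
functions $t\mapsto v_N(t,\Pi_Ny_0)$ are Lipschitz with a common
constant. Indeed, shortening the horizon does not increase the cost.
Conversely, a nearly optimal state is bounded in $\cH$ independently of
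$N$ and $t$, and it can be continued with the zero control at a bounded
cost per unit time. The pointwise convergence is therefore uniform.
\end{proof}

\subsection{Application to velocity tracking}

For a target $y_d\in\cH$, the cost $\mathcal G(y)=\frac12\|y-y_d\|^2$
satisfies {\bf (A2)} with
\[
\Gamma(Y,a)=\tfrac12a^2-\langle Y,y_d\rangle+\tfrac12\|y_d\|^2 .
\]
Theorem~\ref{main} then takes the following form.

\begin{cor}\label{tracking}
Let $y_0\in\cH$ be smooth, let $y_d\in\cH$, and let $\mu,T>0$ and
$0<b\le\infty$. Consider the minimization of
\[
\frac12\int_0^T\big(\|y-y_d\|^2+\mu\|u\|^2\big)\dd t
\qquad\text{subject to }\|u(t)\|\le b .
\]
The optimal costs for the Galerkin systems \eqref{Gal} converge to the
infimum over the smooth solutions of \eqref{Euler} issued from $y_0$.
This number equals the infimum of
\[
\frac12\int_0^T\Big(\|Y-y_d\|^2+r^2+\mu\big(\|u\|^2+\beta^2\big)\Big)\dd t
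\]
over the relaxed trajectories that start from $y_0$ and satisfy
$\|u\|^2+\beta^2\le b^2$.
\end{cor}

\begin{rem}
The framework of \cite{CKL} does not apply to this problem. The map $B$
is not defined from $\cH$ to $\cH$, and $U$ is not compact. Condition
\eqref{residual} fails already for $y_0=0$. Indeed, the shear control
$u=(b'\cos(2\pi lx_2),0,0)$, with $0<b'<b$ and $l>N$, produces $y=tu$,
whereas $y_N=0$. So the value functions converge although the controlled
states do not converge uniformly in the control.
\end{rem}

\section{Concluding remarks}\label{S5}

For the periodic Euler equations in three dimensions, under
{\bf (A1)}--{\bf (A3)}, the Galerkin value functions have the correct
limit. A single scalar variable accounts for the effect of the unresolved
energy on that limit. The following questions are not answered here.

1. The initial velocity is assumed smooth. For a general $y_0\in\cH$, the
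high modes of $\Pi_Ny_0$ would have to be brought under control by
bounded forces, uniformly in $N$. Lemma~\ref{start} does not do this.

2. The exchange of phases in Lemma~\ref{switch} uses two directions
transverse to the wave. It has no planar counterpart, so the barotropic
equation on $\mathbb S^2$ requires another mechanism.

3. The frequencies in Sect.~\ref{S3} are taken arbitrarily large, and the
correcting forces act everywhere. The argument therefore covers neither a
fixed positive viscosity nor controls supported in a subdomain.

4. We obtain no rate of convergence, and we do not claim that the infima
are attained or that optimal Galerkin controls converge. Since
\eqref{relaxed-intro} describes the limit exactly, it would be useful to
know whether Galerkin systems augmented by the variable $r$ approach it
faster than \eqref{Gal} does.

\begin{thebibliography}{99}

\bibitem{BT} C.~Bardos and E.~Tadmor, Stability and spectral convergence
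of Fourier method for nonlinear problems: on the shortcomings of the
$2/3$ de-aliasing method, \emph{Numer. Math.} 129 (2015).

\bibitem{BG} Y.~Brenier and W.~Gangbo, $L^p$ approximation of maps by
diffeomorphisms, \emph{Calc. Var. Partial Differential Equations} 16
(2003).

\bibitem{BCK} E.~Bru\`e, M.~Colombo and A.~Kumar, Flexibility of
two-dimensional Euler flows with integrable vorticity, arXiv:2408.07934.

\bibitem{CKL} M.~D.~Chekroun, A.~Kr\"oner and H.~Liu, Galerkin
approximations of nonlinear optimal control problems in Hilbert spaces,
\emph{Electron. J. Differential Equations} 2017, No.~189, 1--40.

\bibitem{CL} A.~Cheskidov and X.~Luo, Sharp nonuniqueness for the
Navier--Stokes equations, \emph{Invent. Math.} 229 (2022).

\bibitem{CZZ} A.~Cheskidov, Z.~Zeng and D.~Zhang, Admissible solutions of
the Euler equations, arXiv:2610.22491.

\bibitem{Che} C.~Cheverry, Cascade of phases in turbulent flows,
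\emph{Bull. Soc. Math. France} 134 (2006).

\bibitem{DaS} S.~Daneri and L.~Sz\'ekelyhidi Jr., Non-uniqueness and
h-principle for H\"older-continuous weak solutions of the Euler
equations, \emph{Arch. Ration. Mech. Anal.} 224 (2017).

\bibitem{DS} C.~De~Lellis and L.~Sz\'ekelyhidi Jr., The Euler equations
as a differential inclusion, \emph{Ann. of Math.} 170 (2009).

\bibitem{DM} R.~J.~DiPerna and A.~J.~Majda, Oscillations and
concentrations in weak solutions of the incompressible fluid equations,
\emph{Comm. Math. Phys.} 108 (1987).

\bibitem{EM} D.~G.~Ebin and J.~Marsden, Groups of diffeomorphisms and the
motion of an incompressible fluid, \emph{Ann. of Math.} 92 (1970).

\bibitem{Fer} R.~Ferretti, Internal approximation schemes for optimal
control problems in Hilbert spaces, \emph{J. Math. Systems Estim.
Control} 7 (1997).

\bibitem{Fur} A.~V.~Fursikov, \emph{Optimal Control of Distributed
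Systems. Theory and Applications}, Amer. Math. Soc., 2000.

\bibitem{LH} A.~Lifschitz and E.~Hameiri, Local stability conditions in
fluid dynamics, \emph{Phys. Fluids A} 3 (1991).

\bibitem{Man} L.~Manca, On the dynamic programming approach for the 3D
Navier--Stokes equations, arXiv:math/0609389.

\bibitem{MP} C.~Morosi and L.~Pizzocchero, On approximate solutions of
the incompressible Euler and Navier--Stokes equations, arXiv:1104.3832.

\bibitem{RFNM} S.~S.~Ray, U.~Frisch, S.~Nazarenko and T.~Matsumoto,
Resonance phenomenon for the Galerkin-truncated Burgers and Euler
equations, \emph{Phys. Rev. E} 84 (2011).

\bibitem{Shn} A.~Shnirelman, On the $L^2$-instability and
$L^2$-controllability of steady flows of an ideal incompressible fluid,
\emph{Journ\'ees \'Equations aux d\'eriv\'ees partielles} (1999),
Exp.~13, 1--8.

\bibitem{SW} L.~Sz\'ekelyhidi Jr. and E.~Wiedemann, Young measures
generated by ideal incompressible fluid flows, \emph{Arch. Ration. Mech.
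Anal.} 206 (2012).

\bibitem{VGK} B.~Vreman, B.~Geurts and H.~Kuerten, Realizability
conditions for the turbulent stress tensor in large-eddy simulation,
\emph{J. Fluid Mech.} 278 (1994).

\end{thebibliography}

\end{document}
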